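# Loss of convexity and NP-hardness for Hadamard coupling terms whose factors are regularized in different directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative image decomposition writes an image as an entrywise product of two factors, and tells them apart by smoothing them in different directions. Alternating proximal methods reach critical points of such objectives. We ask what the use of different directions costs in terms of global minimization. For quadratic regularizers on any connected graph, we prove that the regularizer induced on the product is nonconvex at all small smoothing strengths, unless one regularizer dominates the other on every edge. For nearest-neighbour regularizers on images, the same condition separates polynomial time from strong NP-hardness. With a ridge term, vertical differences on one factor and horizontal differences on the other, hardness holds for every fixed choice of positive weights, with the image as the only input. We prove this for the quadratic potential and for the edge-preserving potential used by Nikolova and Tan in fringe separation.

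**Keywords** Alternating minimization, Biconvex optimization, Fringe separation, Hadamard product, Induced regularizer, NP-hardness, Signed graphs

## 1 Introduction

Several imaging models lead to objectives of the form

$$J(x,y)=F(x)+G(y)+H(x,y),\qquad H(x,y)=\tfrac12\|L(x\circ y)-w\|^2, \tag{1}$$

where $x,y\in\mathbb R^n$, "$\circ$" is the Hadamard (entrywise) product, $L$ is linear and $w$ is the data. The coupling term sees only the product, so the regularizers $F$ and $G$ must separate the factors. In fringe separation [14, 19], $L$ is a multiple of the identity, $F$ penalizes vertical differences and $G$ penalizes horizontal differences.

### 1.1 Alternating schemes and the induced regularizer

The ASAP algorithm of Nikolova and Tan [14] repeats the steps

$$x^+=\operatorname{prox}_{\tau H(\cdot,y)}\big(x-\tau\nabla F(x)\big),\qquad y^+=\operatorname{prox}_{\sigma H(x^+,\cdot)}\big(y-\sigma\nabla G(y)\big).$$

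As for the related schemes in [3, 20], its bounded sequences converge to critical points under the Kurdyka-Łojasiewicz property. Global minimization is governed by the *induced regularizer*

$$R(u):=\inf\{F(x)+G(y)\mid x\circ y=u\},$$

since it amounts to minimizing $R(u)+\frac12\|Lu-w\|^2$. This problem may be convex although $J$ is not.

### 1.2 Review of related literature

If $F$ and $G$ are squared Euclidean norms, $R$ is a multiple of the $\ell_1$ norm [9], and second-order critical points of $J$ are global minimizers [16, Prop. 3.3]. The regularizer induced by a two-layer linear convolutional network with one input channel, which is a Hadamard product in Fourier variables, is also a norm [10]. In certain Hilbert function spaces, every sum of products is a single product [11]. Sign patterns that make convex relaxations of quadratic programs exact were found by Kim and Kojima [12] and by Sojoudi and Lavaei [18]. For our problem, these works provide sufficient conditions.

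On the negative side, rank-one approximation is NP-hard when weights or a mask are part of the input [6]. Ising ground states without external field can be computed in polynomial time on a planar grid, and are NP-hard on two layers when the couplings are the input [2]. Neither hardness result covers fringe separation, where the grid is planar, the couplings are uniform and the data term is unweighted.

We borrow three ideas. Second-order perturbation gadgets come from Hamiltonian complexity [15, 17]. Exact decimation of one-dimensional chains comes from statistical physics [13]. Our condition on a double eigenvalue is a transversality condition in the sense of [4].

### 1.3 Motivation and main results

Our question is the following: *can an objective of the form (1) still be minimized globally when each factor is smoothed more strongly than the other in some direction?*

Call two quadratic regularizers *ordered* if one dominates the other on every edge (Definition 1). For ordered pairs, the sign argument of [12, 18] gives convexity in a few lines (Proposition 1), and we claim no novelty for this. Our results concern all the other pairs.

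- On any connected graph, an unordered pair has a nonconvex $R$ at all small smoothing strengths. ASAP then has spurious fixed points that no refactorization of the product can improve (Theorem 1).
- For nearest-neighbour regularizers on images, every unordered pair gives a strongly NP-hard denoising problem, however close it is to an ordered pair (Theorem 2).
- For vertical differences on $x$ and horizontal differences on $y$, hardness holds with all parameters fixed at arbitrary positive rational values (Theorems 3 and 4).

Theorems 1 and 2 use weak smoothing and make no claim about a prescribed large strength. Theorem 4 keeps the potential and the range constraint of [14, sec. 7.2], adds a ridge term and omits the spectral penalty.

### 1.4 Outline

The model is set up in section 2, and section 3 collects the tools. Section 4 treats convexity on general graphs. Section 5 proves the dichotomy for images, and section 6 turns to fringe separation.

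## 2 The problem and examples

**Notations** We write $z=(x,y)$ and $\pi(z)=x\circ y$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|z|$ is the entrywise absolute value. Images have periodic boundary conditions. Their vertical and horizontal first-order differences are denoted by $D^v$ and $D^h$.

### 2.1 The optimization model

Positive definite quadratic regularizers can be given a unit diagonal by rescaling the variables, which only changes $L$. We therefore take

$$F(x)=\tfrac12\langle x,(I-tP)x\rangle,\qquad G(y)=\tfrac12\langle y,(I-tQ)y\rangle,$$

where $t>0$ is the smoothing strength.

**Assumption (Q)**

(a) $P$ and $Q$ are symmetric with zero diagonal;

(b) the graph on the pixels $\{1,\dots,n\}$ whose edges are the pairs with $(P_{ij},Q_{ij})\neq(0,0)$ is connected;

(c) $t$ is *admissible*, meaning that $I-tP$ and $I-tQ$ are positive definite.

The infimum defining $R$ is then attained, and $R$ is lower semicontinuous and positively homogeneous. The set $\{R\le1\}$ is the Hadamard product of the ellipsoids $\{F\le\frac12\}$ and $\{G\le\frac12\}$. Thus $R$ is convex exactly when this product of ellipsoids is convex.

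**Definition 1.** *$P$ dominates $Q$ if there are signs $\varepsilon_i\in\{\pm1\}$ with $\varepsilon_i\varepsilon_jP_{ij}\ge|Q_{ij}|$ for all $i,j$. The pair $(P,Q)$ is ordered if one of the two matrices dominates the other, and unordered otherwise.*

**Definition 2.** *Consider a family of instances whose data $w$ are rational, with uniformly bounded entries. We call it strongly NP-hard if computing $\min J$ within $\varepsilon$, in time polynomial in the instance size and in $1/\varepsilon$, would imply $\mathrm P=\mathrm{NP}$. The same term applies to any family containing it.*

### 2.2 Illustration: nearest-neighbour regularizers on images

Let $L$ be a positive multiple of the identity. Let each regularizer be a positive ridge term plus nonnegative multiples of $\|D^v\cdot\|^2$ and $\|D^h\cdot\|^2$. After scaling $x$, $y$, $w$ and $J$, the objective is

$$J(z)=\tfrac12\|z\|^2-t\,\mathcal E(z)+\tfrac12\|x\circ y-w\|^2, \tag{2}$$

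where

$$\mathcal E(z)=\sum_{\text{vertical edges }ij}(p_vx_ix_j+q_vy_iy_j)+\sum_{\text{horizontal edges }ij}(p_hx_ix_j+q_hy_iy_j)$$

and $p_v,q_v,p_h,q_h\in[0,1]$. The pair is ordered if and only if

$$\Delta:=(p_v-q_v)(p_h-q_h)\ge0 .$$

**Example 1.** The geometry of fringe separation is $q_v=p_h=0$ with $p_v,q_h>0$. It is unordered.

## 3 Preliminary facts

### 3.1 The doubled graph

For a pixel $i$ and a sign $s$, put $\xi_{(i,s)}=(x_i+sy_i)/\sqrt2$. Then

$$2x_iy_i=\xi_{(i,+)}^2-\xi_{(i,-)}^2,$$

which is the usual Hadamard difference parametrization (see [16]). For $\lambda\in\mathbb R^n$,

$$F(x)+G(y)-\langle\lambda,x\circ y\rangle=\tfrac12\langle\xi,M(\lambda)\xi\rangle,\qquad M(\lambda)=\operatorname{diag}(d_k)-tW, \tag{3}$$

where

$$d_{(i,s)}=1-s\lambda_i,\qquad W_{(i,s),(j,s')}=\tfrac12(P_{ij}+ss'Q_{ij}).$$

The *doubled graph* has vertices $k=(i,s)$, and an edge $kl$ whenever $W_{kl}\neq0$. The *twin* of $k=(i,s)$ is $\bar k=(i,-s)$. Twins are never adjacent, and $W_{\bar k\bar l}=W_{kl}$. The weight of a walk is the product of the entries of $W$ along it, and its sign is the sign of that weight.

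**Lemma 1.** *Under (Q), the following statements are equivalent:*

(a) *$(P,Q)$ is ordered;*

(b) *there are signs $\epsilon_k$ with $\epsilon_k\epsilon_lW_{kl}\ge0$ for all $k,l$;*

(c) *the doubled graph has no negative closed walk.*

*Proof.* The equivalence of (b) and (c) is Harary's balance theorem [8]. If $P$ dominates $Q$, then (b) holds with $\epsilon_{(i,s)}=\varepsilon_i$. If $Q$ dominates $P$, it holds with $\epsilon_{(i,s)}=s\varepsilon_i$.

Assume (b). On each edge $kl$ we have $\epsilon_k\epsilon_l=\epsilon_{\bar k}\epsilon_{\bar l}$, hence $\epsilon_k\epsilon_{\bar k}=\epsilon_l\epsilon_{\bar l}$. Every edge of the pixel graph lies under an edge of the doubled graph, so $\epsilon_k\epsilon_{\bar k}$ is constant by (Q)(b). Put $\varepsilon_i=\epsilon_{(i,+)}$. If the constant is $1$, then $\varepsilon_i\varepsilon_j(P_{ij}\pm Q_{ij})\ge0$. If it is $-1$, then $\varepsilon_i\varepsilon_j(Q_{ij}\pm P_{ij})\ge0$. □

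**Proposition 1.** *Let (Q) hold and let $(P,Q)$ be ordered. Then $R$ is convex. For rational data, $\min J$ can be computed within $\varepsilon$ in time polynomial in the instance size and in $\log(1/\varepsilon)$.*

*Proof.* This is the argument of [12, 18]. The product $x\circ y$ is linear in $\varrho=\xi\circ\xi$. For fixed $\varrho\geq 0$, the least value of $F+G$ is attained at $\xi_k=\epsilon_k\sqrt{\varrho_k}$. It equals

$$\tfrac12\sum_k\varrho_k-\tfrac t2\sum_{k,l}|W_{kl}|\sqrt{\varrho_k\varrho_l},$$

which is convex in $\varrho$. Hence $R$ is convex, and minimizing $J$ is a convex problem in $\varrho$. The bound $F+G\le J(0)$ confines its minimizers to a box of polynomial bit size, on which the ellipsoid method [7] applies. □

### 3.2 A criterion for spurious minimizers

From now on we identify $z$ with its coordinate vector $\xi$.

**Lemma 2.** *Let (Q) hold. Suppose that $M(\lambda)\succeq0$ has a two-dimensional kernel $\mathcal N$, and that the functions $x_iy_i$ span all quadratic forms on $\mathcal N$. Then there are $w$ and an invertible $L$ such that $R(u)+\frac12\|Lu-w\|^2$ has a nonglobal local minimizer whose value is below the value at $0$.*

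*Proof.* By (3), $R(u)\ge\langle\lambda,u\rangle$, with equality exactly on $\pi(\mathcal N)$. Take a basis $z_1,z_2$ of $\mathcal N$ and put $u_j=\pi(z_j)$. By the spanning hypothesis, $0$, $u_1$ and $u_2$ are distinct. The same hypothesis shows that

$$\pi(\alpha_1z_1+\alpha_2z_2)=\theta u_1+(1-\theta)u_2$$

forces $\alpha_1^2=\theta$, $\alpha_2^2=1-\theta$ and $\alpha_1\alpha_2=0$. So the line $\mathcal A$ through $u_1$ and $u_2$ meets $\pi(\mathcal N)$ only at these two points. They are therefore the only zeros of the nonnegative lower semicontinuous function

$$f(u)=R(u)-\langle\lambda,u\rangle+\operatorname{dist}(u,\mathcal A)^2 .$$

Take a closed ball $\mathcal B$ centred at $u_2$ and not containing $u_1$. Choose $\epsilon>0$ with

$$\epsilon\|u_2-u_1\|^2<\min\Big\{f(0),\ \min_{\partial\mathcal B}f\Big\},$$

and set $f_\epsilon=f+\epsilon\|\cdot-u_1\|^2$. The minimum of $f_\epsilon$ over $\mathcal B$ is attained at an interior point $\hat u$, and $0=f_\epsilon(u_1)<f_\epsilon(\hat u)<f_\epsilon(0)$. Finally, $f_\epsilon-R$ is a strictly convex quadratic, so it equals $\frac12\|Lu-w\|^2$ plus a constant, with $L$ invertible. □

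### 3.3 Two facts on complexity

First, for $K\in\{-1,0,1\}^{m\times m}$ it is NP-hard to compute the integer

$$\nu(K):=\max_{s,s'\in\{\pm1\}^m}\sum_{i,j}K_{ij}s_is'_j$$

(compare [1]). Indeed, if $K$ is the oriented incidence matrix of a graph, padded with zeros, then $\nu(K)$ is twice the size of a maximum cut, which is NP-hard to compute [5]. Padding also lets us assume that $m$ is large.

Second, $\sqrt{\min J}$ is Lipschitz in $w$ by the triangle inequality, and $\min J\le J(0)$. A reduction may therefore use bounded irrational data, provided that they can be approximated to any inverse-polynomial accuracy in polynomial time.

## 4 Unordered regularizers on a general graph

### 4.1 A shortest negative cycle

We seek a vector $\lambda$ that satisfies the hypotheses of Lemma 2. The difficulty is that the diagonal of $M(\lambda)$ is constrained by $d_k+d_{\bar k}=2$, while every negative cycle may pass through pairs of twins.

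**Lemma 3.** *Let $C$ be a shortest negative closed walk in the doubled graph, and let $|C|$ be its length.*

(a) *Two walks with the same ends have the same sign if their lengths add up to less than $|C|$.*

(b) *$C$ is a cycle, and the distance between two of its vertices is the length of the shorter arc joining them.*

(c) *$C$ has a vertex whose twin is not on $C$.*

*Proof.* Claim (a) follows from minimality.

A repeated vertex would split $C$ into two shorter closed walks, one of them negative, so $C$ is a cycle. The two arcs between two of its vertices have opposite signs. By (a), a path shorter than both would have the sign of each. This proves (b), and shows that $C$ has no chord.

If (c) failed, the twin map would be an involutive automorphism of the cycle $C$. It fixes no vertex and does not exchange the ends of any edge. It is therefore not a reflection, and must be the half-turn. Since it preserves $W$, the weight of $C$ would be a square, a contradiction. □

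### 4.2 Construction of a double eigenvalue

**Proposition 2.** *Let (Q)(a)-(b) hold and let $(P,Q)$ be unordered. For every sufficiently small $t>0$, some $\lambda$ satisfies the hypotheses of Lemma 2.*

*Proof.* By Lemma 1, a shortest negative closed walk $C$ exists. Choose $b\in C$ with $\bar b\notin C$. Put $\ell=\lfloor|C|/2\rfloor$, and take $a\in C$ at distance $\ell$ from $b$. The two arcs from $a$ to $b$ have lengths $\ell$ and $|C|-\ell$, and opposite signs. If $e\ne b$ is a neighbour of $a$ on $C$, then $a$, $b$ and $e$ lie over three different pixels.

We fix two entries of $\lambda$ by setting $d_a=t\delta_1$ and $d_b=t\delta_2$. The other entries depend on a parameter $r$.

- If $|C|$ is even, $r\in(-1,1)^{n-2}$ is the vector of these entries.
- If $|C|$ is odd, let $e$ be the neighbour of $a$ on the longer arc. We set $d_e=tr$ with $r>0$, and let the remaining entries of $\lambda$ vanish.

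*Step 1: a Schur complement.* Let $E=\{a,b\}$ and let $T$ be the set of the other vertices. For $k\in T$ put $h_k=t/d_k$, and let $h=\operatorname{diag}(h_k)$. These functions are analytic in $(t,\delta,r)$ near $t=0$. In the odd case $h_e=1/r$. Every other $h_k$ equals $t(g_k+O(t))$, where $g_k>0$ does not depend on $\delta$.

At $t=0$, the matrix $hW_{TT}$ has zero diagonal and at most one nonzero row. Both it and its entrywise absolute value are therefore nilpotent. So its Neumann series converges absolutely and locally uniformly near $t=0$, and

$$M_{TT}=t(h^{-1}-W_{TT})\succ0$$

for small $t>0$. The Schur complement of $M_{TT}$ in $M$ is

$$\Sigma=t\big(\operatorname{diag}(\delta_1,\delta_2)-\Theta\big),\qquad \Theta=W_{EE}+\sum_{j\ge0}W_{ET}(hW_{TT})^jhW_{TE}.$$

Thus $\Theta_{ab}$ is a sum over the walks from $a$ to $b$ with interior vertices in $T$. Each walk contributes its weight times the product of the $h_k$ at its interior vertices.

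*Step 2: the leading term.* We claim that

$$\Theta_{ab}=t^{\ell-1}\big(c(r)+O(t)\big), \tag{4}$$

and that $c$ has a zero at which one of its partial derivatives is nonzero.

Let $|C|$ be odd. A walk avoiding $e$ has order at least $\ell-1$ in $t$, with equality exactly for shortest paths. The distance from $e$ to $b$ is $\ell$. Hence a walk visiting $e$ exactly $j\ge1$ times has length at least $1+2(j-1)+\ell$, and order at least $\ell+j-2$. Its order is $\ell-1$ only if it consists of the edge $ae$ followed by a shortest path from $e$ to $b$.

This gives (4) with $c(r)=c_1+c_2/r$. By Lemma 3(a), all terms of $c_1$ have the sign of the shorter arc. Applying the same lemma to the paths from $e$ to $b$, all terms of $c_2$ have the sign of the longer arc. Both sums are nonempty, so $r=-c_2/c_1>0$ is a simple zero.

Let $|C|$ be even. Then (4) holds with $c$ equal to the sum, over shortest paths, of the weight times the product of the interior $g_k$. Here $g_{(i,s)}=1/(1-sr_i)$ at the free pixels, and $g_{\bar a}=g_{\bar b}=\frac12$.

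Let $e$ be either neighbour of $a$ on $C$. By Lemma 3(a), all shortest paths through $e$ have the sign of the arc through $e$. Let $d_e\downarrow0$, with the other entries of $r$ equal to zero. Then $g_e\to\infty$ and all other $g_k$ stay in $[\frac12,1]$, so $c$ eventually has the sign of that arc. Hence $c$ takes both signs.

A shortest path visits each vertex at most once. Therefore $c(r)\prod_i(1-r_i^2)$ is a polynomial of degree at most two in each variable. Join a point where it is positive to a point where it is negative, changing one coordinate at a time. After a small perturbation of the two points, no corner of this route is a zero. The polynomial changes sign on one of the segments. Its degree there is at most two, so it has a simple zero, and the claim follows.

*Step 3: conclusion.* Freeze the entries of $r$ at this zero, except one with nonzero partial derivative, which we still call $r$. The map

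$$\Psi(t,\delta_1,\delta_2,r)=\big(\delta_1-\Theta_{aa},\ \delta_2-\Theta_{bb},\ t^{1-\ell}\Theta_{ab}\big)$$

is analytic near $t=0$. At $t=0$, none of $\Theta_{aa}$, $\Theta_{bb}$ and $c$ depends on $\delta$. So $\Psi(0,\cdot)$ has a zero with an invertible triangular Jacobian. By the implicit function theorem, for every small $t>0$ there is $\lambda$ at which $M_{TT}\succ0$, $\Sigma=0$, and the differential of $\lambda\mapsto\Sigma$ is onto the symmetric $2\times2$ matrices.

It follows that $M(\lambda)\succeq0$, and that its kernel is the range of the two-column matrix

$$X=\begin{pmatrix}I\\-M_{TT}^{-1}M_{TE}\end{pmatrix}.$$

The matrix $\partial\Sigma/\partial\lambda_i=X^\top(\partial M/\partial\lambda_i)X$ represents the form $-2x_iy_i$ on this kernel. These forms therefore span all quadratic forms on it. □

**Theorem 1.** *Let (Q)(a)-(b) hold and let $(P,Q)$ be unordered. There is $t_0>0$ such that the following hold for every $t\in(0,t_0)$:*

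(a) *$R$ is not convex;*

(b) *for some $w$ and some invertible $L$, the objective $J$ has a nonglobal local minimizer $\hat z$ with*
$$J(\hat z)<J(0)\qquad\text{and}\qquad F(\hat x)+G(\hat y)=R(\hat x\circ\hat y).$$
*This point is fixed by ASAP for all step-sizes.*

*Consequently, a pair satisfying (Q)(a)-(b) induces a convex regularizer for all admissible $t$ if and only if it is ordered.*

*Proof.* Proposition 2 and Lemma 2 give a nonglobal local minimizer $\hat u$ of $R+\frac12\|L\cdot-w\|^2$, which proves (a). Let $\hat z$ be an optimal factorization of $\hat u$. For $z$ near $\hat z$,

$$J(z)\ge R(\pi(z))+\tfrac12\|L\pi(z)-w\|^2\ge J(\hat z).$$

So $\hat z$ is a local minimizer, and hence a critical point. It is fixed by ASAP because both proximal subproblems are strictly convex. The last statement follows from (a) and Proposition 1. □

## 5 A complexity dichotomy for images

In this section $J$ is given by (2). Until Theorem 2 we assume $\Delta\le-\gamma<0$, and implied constants depend only on $\gamma$.

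### 5.1 A grey level at which the two directions decouple

Put $\mathbf v=(p_v,q_v)$ and $\mathbf h=(p_h,q_h)$. For $|\lambda|<1$ let

$$A(\lambda)=\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix},\qquad \phi(\lambda):=\langle\mathbf v,A(\lambda)^{-1}\mathbf h\rangle=\frac{(p_v+q_v)(p_h+q_h)}{2(1-\lambda)}+\frac{\Delta}{2(1+\lambda)}.$$

As shown below, $\phi(\lambda)$ is the interaction that a pixel of value $\lambda$ creates between its vertical and its horizontal neighbours.

**Lemma 4.** *The function $\phi$ is an increasing bijection from $(-1,1)$ onto $\mathbb R$. If $|\phi(\lambda)|\le1$, then $1-|\lambda|\ge\gamma/6$.*

*Proof.* The first numerator lies in $[\gamma,4]$ and the second in $[-1,-\gamma]$, which gives the first claim. Let $|\phi(\lambda)|\le1$. If $\lambda\ge0$, then $\frac{\gamma}{2(1-\lambda)}\le\frac32$. If $\lambda\le0$, then $\frac{\gamma}{2(1+\lambda)}\le3$. □

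### 5.2 Encoding a matrix in an image

Let $K\in\{-1,0,1\}^{m\times m}$, $t=m^{-6}$ and $\epsilon=\gamma^2/(10m^2)$. In an image of size $4m\times4m$, call *wires* the rows and columns whose index is a multiple of $4$. Define $w$ by

- $w=2$ at the *active* pixels, which lie on exactly one wire;
- $w=\phi^{-1}(\epsilon K_{ij})$ at the *crossing* $(4i,4j)$;
- $w=\phi^{-1}(0)$ at the remaining *background* pixels.

**Proposition 3.** *For large $m$,*

$$\min J=C_K-4\epsilon t^2\big(\nu(K)+O(1/m)\big),$$

*where $C_K$ can be computed to any inverse-polynomial accuracy in polynomial time.*

*Proof.* Write $J=J_0-t\mathcal E$. The function $J_0$ is a sum over pixels. At an active pixel its term is

$$\tfrac12(x-y)^2+\tfrac12(xy-1)^2+\tfrac32,$$

with minimizers $\pm(1,1)$ and Hessian $A_p=2I$ at both. At any other pixel its term is

$$\tfrac12\langle z_p,A_pz_p\rangle+\tfrac12(x_py_p)^2+\tfrac12w_p^2,\qquad A_p=A(w_p)\succeq\tfrac\gamma6I .$$

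So the minimizers of $J_0$ are the points $z^\sigma_p=\sigma_p(1,1)$, where $\sigma_p=\pm1$ at active pixels and $\sigma_p=0$ elsewhere. Each term has nondegenerate minimizers and grows at least quadratically. Hence $J_0-\min J_0$ is at least a positive constant times the squared distance to the set of the $z^\sigma$.

Let $g=\nabla\mathcal E(z^\sigma)$. Then $g_p=S_p\mathbf v+S'_p\mathbf h$, where $S_p$ and $S'_p$ are the sums of $\sigma$ over the vertical and the horizontal neighbours of $p$. In particular $\|g\|=O(m)$. We also have $|\mathcal E(\delta)|\le2\|\delta\|^2$ for all $\delta$.

If $z$ minimizes $J$ and $z^\sigma$ is nearest to it, the inequality $J(z)\le J(z^\sigma)$ therefore gives $\|z-z^\sigma\|=O(tm)$. For any $\sigma$ and any $\|\delta\|=O(tm)$, Taylor's formula gives

$$J(z^\sigma+\delta)=\min J_0-t\mathcal E(z^\sigma)+\sum_p\Big(\tfrac12\langle\delta_p,A_p\delta_p\rangle-t\langle g_p,\delta_p\rangle\Big)+O(t^3m^3).$$

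The sum is least for $\delta_p=tA_p^{-1}g_p$, and this $\delta$ has norm $O(tm)$. Consequently

$$\min J=\min J_0-\max_\sigma V(\sigma)+O(t^3m^3),\qquad V(\sigma)=t\mathcal E(z^\sigma)+\frac{t^2}2\sum_p\langle g_p,A_p^{-1}g_p\rangle. \tag{5}$$

We now maximize $V$. The active pixels form segments of three, and only pixels of the same segment are adjacent. A sign change inside a segment lowers $t\mathcal E(z^\sigma)$ by at least $2\gamma t$. The second term of $V$ is $O(t^2m^2)=o(t)$. So a maximizer is constant on each segment.

Among such $\sigma$, the first term of $V$ and the contributions of the active pixels are constant. A background pixel has at most one active vertical neighbour and at most one active horizontal neighbour. Its contribution is constant too, because $\phi(w_p)=0$. The crossing $p=(4i,4j)$ contributes $t^2$ times

$$\tfrac12S_p^2\langle\mathbf v,A_p^{-1}\mathbf v\rangle+\tfrac12S_p'^2\langle\mathbf h,A_p^{-1}\mathbf h\rangle+\epsilon K_{ij}S_pS'_p,\qquad S_p,S'_p\in\{0,\pm2\}.$$

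Since $A_p\preceq2I$ and $\|\mathbf v\|,\|\mathbf h\|\ge\gamma$, a sign change across a crossing lowers the first two terms by at least $\gamma^2$. The sum of the last terms over all crossings varies by at most $8\epsilon m^2<\gamma^2$. So a maximizer is constant on each wire.

If the horizontal wires carry signs $s_i$ and the vertical wires carry signs $s'_j$, then

$$V(\sigma)=V_0+4\epsilon t^2\sum_{i,j}K_{ij}s_is'_j .$$

The constant $V_0$ is found by evaluating $V$ with all signs positive. The claim follows from (5) with $C_K=\min J_0-V_0$, since $t^3m^3=\epsilon t^2\,O(1/m)$. □

**Theorem 2.** *Fix rational $p_v,q_v,p_h,q_h\in[0,1]$, and consider (2) with the image $w$ and an admissible rational $t$ as input.*

(a) *If $\Delta\ge0$, then $\min J$ can be computed within $\varepsilon$ in time polynomial in the instance size and in $\log(1/\varepsilon)$.*

(b) *If $\Delta<0$, the problem is strongly NP-hard, already for images with entries in $[-1,2]$.*

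*Proof.* Part (a) is Proposition 1, whose proof does not use connectedness. For (b), apply Proposition 3 with $\gamma=-\Delta$. A value of $\min J$ accurate within $\epsilon t^2$, which is of order $m^{-14}$, determines the integer $\nu(K)$. □

## 6 An application to fringe separation

The strength $t$ is part of the input in Theorem 2. When the two factors are smoothed in perpendicular directions, all parameters can be fixed.

### 6.1 The quadratic potential

Consider

$$J(z)=\frac{\mu_1}2\|D^vx\|^2+\frac{\mu_2}2\|D^hy\|^2+\frac\kappa2\|z\|^2+\frac\eta2\|x\circ y-w\|^2. \tag{6}$$

For $\mu_1=\mu_2=0$, the optimal product is a soft thresholding of $w$. In the limit $\mu_1=\mu_2=\infty$, the factor $x$ is constant on columns and $y$ is constant on rows, so the problem is solved by a singular value decomposition. Between these two cases it is hard.

**Theorem 3.** *For all fixed positive rational $\mu_1,\mu_2,\kappa,\eta$, the minimization of (6) with input $w$ is strongly NP-hard.*

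*Proof.* Define $\theta_1,\theta_2>0$ by $\cosh\theta_j=1+\kappa/(2\mu_j)$. Given $t=m^{-6}$, let $N_j$ be the least positive integer with $2t\cosh(N_j\theta_j)\ge1$. Then $N_j=O(\log m)$. Take an image of size $4mN_1\times4mN_2$ that vanishes outside the lattice $\Lambda=N_1\mathbb Z\times N_2\mathbb Z$.

Set $x=0$ on the columns that miss $\Lambda$, and $y=0$ on the rows that miss $\Lambda$. No term of $J$ increases, and afterwards $x_py_p=0=w_p$ at every pixel outside $\Lambda$. The remaining variables outside $\Lambda$ occur only in the regularizers, so they can be eliminated exactly.

Consider consecutive lattice values $x_0,x_N$ in a column, with $N=N_1$ and $\theta=\theta_1$. The optimal values between them satisfy $x_{k-1}+x_{k+1}=2\cosh\theta\;x_k$, so

$$x_k=\frac{x_0\sinh((N-k)\theta)+x_N\sinh(k\theta)}{\sinh(N\theta)}.$$

If half of the ridge term is counted at each end, this segment costs

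$$\frac{\mu_1\sinh\theta}{2\sinh(N\theta)}\Big(\cosh(N\theta)\,(x_0^2+x_N^2)-2x_0x_N\Big).$$

Rows are treated in the same way. Put $a_j=2\mu_j\sinh\theta_j\coth(N_j\theta_j)$, and on $\Lambda$ substitute

$$x=\sqrt{a_2/\eta}\;x',\qquad y=\sqrt{a_1/\eta}\;y',\qquad w=\frac{\sqrt{a_1a_2}}{\eta}\,w'.$$

The reduced objective is $a_1a_2/\eta$ times the objective (2) on a $4m\times4m$ image, with $q_v=p_h=0$ and

$$p_v=\frac1{2t\cosh(N_1\theta_1)}\in[e^{-\theta_1},1],\qquad q_h=\frac1{2t\cosh(N_2\theta_2)}\in[e^{-\theta_2},1].$$

The numbers $a_j$ stay between positive constants. Proposition 3 applies with $\gamma=e^{-\theta_1-\theta_2}$, and we conclude as in Theorem 2. □

### 6.2 The edge-preserving potential

The objective in [14, sec. 7.2] uses the potential $\psi(s)=|s|-\alpha\log(1+|s|/\alpha)$ and the constraint $|y_p|\le1$. Its infimum is zero for every image: take $x$ equal to a large constant $c$, and $y=w/c$. To obtain a meaningful minimum we add a ridge term. Leaving out the spectral penalty, we consider

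$$J(z)=\underbrace{\sum_i\psi(D_i^vx)+\frac\kappa2\|x\|^2}_{=:F(x)}+\underbrace{\mu\sum_j\psi(D_j^hy)+\frac\kappa2\|y\|^2}_{=:G(y)}+\frac\eta2\|x\circ y-w\|^2,\qquad |y_p|\le1. \tag{7}$$

Decimation is no longer explicit. We replace it by the following estimate, which is proved in the Appendix.

**Lemma 5.** *Let $B\ge1$, and define $\theta(\mu)>0$ by $\cosh\theta(\mu)=1+\kappa\alpha/(2\mu)$. For each $\epsilon\in(0,\theta(\mu))$ there is $C$, independent of $N$, with the following property. Suppose that $u_0,\dots,u_N\in[0,B]$, that $u_0,u_N\ge1$, and that*

$$\mu\psi'(u_k-u_{k-1})+\mu\psi'(u_k-u_{k+1})+\kappa u_k=0\qquad(0<k<N). \tag{8}$$

*Then, with $d=\min\{k,N-k\}$,*

$$C^{-1}e^{-(\theta(\mu)+\epsilon)d}\le u_k\le Ce^{-(\theta(\mu)-\epsilon)d}.$$

**Theorem 4.** *For all fixed positive rational $\alpha,\mu,\kappa,\eta$, the minimization of (7) with input $w$ is strongly NP-hard.*

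*Proof. Step 1: bright pixels saturate the constraint.* Let $w_p=B$, freeze all other pixels, and put $(x_p,y_p)=(Ba,b)$. Since $|\psi'|<1$, the function $J/B^2$ equals

$$\tfrac\kappa2a^2+\tfrac\eta2(ab-1)^2$$

plus a term with Lipschitz constant $O(1/B)$ on $\mathbb R\times[-1,1]$, uniformly in the frozen values. The displayed function grows quadratically. Its only minimizers are $\pm(\eta/(\kappa+\eta),1)$, and its $b$-derivative is nonzero there. For large $B$, the minimizers of $J/B^2$ are close to these points, so they cannot have $|b|<1$.

Fix an integer $B$ so large that every global minimizer of $J$ has $|y_p|=1$ wherever $w_p=B$. We also require $\eta B-2\ge\kappa+\eta$.

*Step 2: the image.* Given $K$, take an image of size $m^2\times m^2$. The wires are the rows and columns whose index is a multiple of $m$. Choose integers

$$N_1=\frac{4\log m}{\theta(1)}+O(1),\qquad N_2=\frac{4\log m}{\theta(\mu)}+O(1).$$

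A pixel of a vertical wire is *active* if it is at distance at least $N_1$ from all crossings on that wire. On horizontal wires we use $N_2$ instead. Set $w=B$ at active pixels, $w=m^{-3}K_{ij}$ at the crossing $(mi,mj)$, and $w=0$ elsewhere.

*Step 3: a convex reference problem.* Let $z^*$ minimize the $\kappa$-strongly convex function

$$\mathcal C(z)=F(x)+G(y)+\frac\eta2\sum_{p\text{ active}}(x_p-B)^2$$

subject to $y_p=1$ at active pixels. This problem splits into columns for $x$ and rows for $y$. Truncation shows that $0\le x^*\le B$ and $0\le y^*\le1$. The factor $x^*$ vanishes on columns without active pixels, and $y^*$ vanishes on such rows. At active pixels, the optimality condition gives $x^*_p\ge(\eta B-2)/(\kappa+\eta)\ge1$. By uniqueness, $z^*$ is $m$-periodic in both directions.

Applying Lemma 5 between consecutive active pixels of a column or row, we obtain:

(i) $x^*\ge m^{-4-o(1)}$ on vertical wires, and $y^*\ge m^{-4-o(1)}$ on horizontal wires;

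(ii) all crossings carry the same values $x_c^*$ and $y_c^*$, both of the form $m^{-4+o(1)}$;

(iii) $x_p^*y_p^*\le m^{-8+o(1)}$ at every non-active pixel.

For (iii), note that a nonzero product requires active pixels in both the column and the row of $p$. Then $p$ is a crossing, or it is at distance at least $N_1$ from the horizontal wires and at least $N_2$ from the vertical ones. In both cases the active pixels of its column and row are at distances at least $N_1$ and $N_2$, respectively.

Put

$$\beta=\eta m^{-3}x_c^*y_c^*=m^{-11+o(1)},\qquad C_K=\mathcal C(z^*)+\tfrac\eta2m^{-6}\|K\|^2 .$$

Gradient descent on $\mathcal C$ computes both numbers to any inverse-polynomial accuracy in polynomial time. It therefore suffices to prove, uniformly in $K$, that

$$\min J=C_K-\beta\big(\nu(K)+o(1)\big). \tag{9}$$

*Step 4: the upper bound.* Give the wires signs that attain $\nu(K)$. Multiply each nonzero $x_p^*$ by the sign of the wire carrying a nearest active pixel of its column. Treat $y^*$ likewise along rows. The two entries at an active pixel receive the same sign, so its data term agrees with the one in $\mathcal C$.

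The regularizers change only midway between parallel wires, where the entries are exponentially small in $m$ by Lemma 5. By (iii), the terms $\frac\eta2(x_py_p)^2$ at non-active pixels add up to at most $m^{-12+o(1)}=o(\beta)$. The terms $-\eta w_px_py_p$ at the crossings add up to $-\beta\nu(K)$. This proves the upper bound in (9).

*Step 5: the lower bound.* Let $z$ be a global minimizer of $J$, and set

$$\rho=\big\||z|-z^*\big\|,\qquad \Omega=F(x)+G(y)-F(|x|)-G(|y|)\ge0 .$$

By Step 1, $|z|$ is feasible for the reference problem, and $(x_py_p-B)^2\ge(|x_p|-B)^2$ at active pixels. We drop the terms $\frac\eta2(x_py_p)^2$ at the other pixels. With $p=(mi,mj)$ in the sums below, strong convexity gives

$$J(z)\ge C_K+\frac\kappa2\rho^2+\Omega-\eta m^{-3}\sum_{i,j}K_{ij}x_py_p .$$

By (ii) and the Cauchy-Schwarz inequality,

$$\sum_{i,j}\big||x_py_p|-x_c^*y_c^*\big|\le m^{-3+o(1)}\rho+\rho^2 .$$

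Young's inequality then yields, with the convention $\operatorname{sgn}0=1$,

$$J(z)\ge C_K+\frac\kappa4\rho^2+\Omega-\beta\sum_{i,j}K_{ij}\operatorname{sgn}(x_p)\operatorname{sgn}(y_p)-m^{-12+o(1)}. \tag{10}$$

If $\operatorname{sgn}x$ is constant on each vertical wire and $\operatorname{sgn}y$ on each horizontal wire, the sum is at most $\nu(K)$, as required.

Otherwise, two neighbouring values $a,b$ on one of these wires have different signs. Since $\psi$ is even and convex with $\psi(0)=0$,

$$\psi(a-b)-\psi(|a|-|b|)\ge\psi\big(2\min\{|a|,|b|\}\big).$$

By (i), either $\rho$ or $\min\{|a|,|b|\}$ is at least $m^{-4-o(1)}$. Hence $\frac\kappa4\rho^2+\Omega\ge m^{-8-o(1)}$. This exceeds the other variable terms in (10), which are at most $m^{-9+o(1)}$ in absolute value. So $J(z)\ge C_K$ in this case, and (9) follows because $\nu(K)\ge0$. □

## Appendix

### Proof of Lemma 5

Write $\theta=\theta(\mu)$, and let $T(u)_k$ be the left-hand side of (8). Suppose that $T(u)\le T(u')$ inside an interval and $u\le u'$ at its ends. Then $u\le u'$ throughout. Indeed, $\psi'$ is increasing and $\kappa>0$, so $T(u)_k>T(u')_k$ at any positive interior maximum of $u-u'$.

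We have $\psi'(s)=s/(\alpha+|s|)=s/\alpha+O(s^2)$. If $u'$ is a nonnegative combination of $e^{\vartheta k}$ and $e^{-\vartheta k}$, then

$$T(u')_k=\frac{2\mu}\alpha(\cosh\theta-\cosh\vartheta)\,u'_k+O(u_k'^2).$$

So there is $c\in(0,1]$ such that, wherever $u'\le2c$, we have $T(u')\le0$ for $\vartheta=\theta+\epsilon$ and $T(u')\ge0$ for $\vartheta=\theta-\epsilon$. Comparing $u$ with $ce^{-(\theta+\epsilon)k}$ and with its mirror image gives the lower bound.

Since $0<\psi'(s)/s\le1/\alpha$, equation (8) implies

$$u_k\le\frac{2\mu}{2\mu+\kappa\alpha}\max\{u_{k-1},u_{k+1}\}.$$

Thus $u_k\le c$ as soon as $d\ge d_0$, where $d_0$ does not depend on $N$. On $[d_0,N-d_0]$ we compare $u$ with

$$c\big(e^{-(\theta-\epsilon)(k-d_0)}+e^{-(\theta-\epsilon)(N-d_0-k)}\big),$$

and for $d<d_0$ we use $u_k\le B$. This gives the upper bound. □
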